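# Expectile-based and other two-piece distributions closed under projections: characterization, existence, and critical dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The asymmetric Gaussian distribution is the likelihood associated with expectiles. We determine the random vectors whose linear combinations follow such a distribution. If this holds for a non-empty open set of weights, then the vector is either Gaussian or distributed as an affine function of $(N,\|N\|)$, with $N$ trivariate standard Gaussian. Non-Gaussian solutions with a density exist exactly up to dimension three. For any unimodal two-piece family with finite fourth moment and non-constant kurtosis, only one multivariate extension can be closed under all projections. We give a necessary and sufficient condition for this extension to exist, for every generator and dimension. It exists in all dimensions with a fixed non-zero asymmetry if and only if the generator is completely monotone, which is an asymmetric counterpart of Schoenberg's theorem. For the likelihoods of $L^p$-quantiles with $1<p<2$, the largest attainable asymmetry is found exactly in each dimension $d\ge4$, and is of order $d^{-1/2}$.

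*Some key words:* Multivariate expectiles; Two-piece distribution; Closure under marginalization; Multiply monotone function; Wave equation.

## 1. INTRODUCTION

Likelihood-based inference on the expectiles of Newey and Powell (1987) uses the asymmetric Gaussian distribution, whose negative log-density is an asymmetric quadratic loss (Waldmann et al., 2017). This is the oldest of the two-piece distributions, which join two differently scaled halves of a symmetric density. It goes back to Fechner in 1897 and underlies the fan charts of central banks (Wallis, 2014). The same construction gives the asymmetric Laplace likelihood of quantiles and the skewed Student distributions of Hansen (1994) and Fernández and Steel (1998).

Risks are aggregated. A joint model should therefore induce the chosen univariate model on each component and on each portfolio. Elliptical and skew normal families have this property (Azzalini and Capitanio, 1999). So does the multivariate asymmetric Laplace family (Kotz et al., 2001), which settles the matter for quantiles.

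For expectiles, Arbel et al. (2023) introduced the multivariate expectile-based distribution (MED), built on the loss of Herrmann et al. (2018); see Power (2026) for its simulation. Its conditional distributions on lines through the mode are asymmetric Gaussian. However, when $d\ge2$ and the asymmetry is non-zero, its margin in the asymmetry direction is not: the two tail equivalents in Arbel et al. (2023, Proposition 8) have different leading constants.

Other multivariate extensions of two-piece distributions work coordinate by coordinate, possibly after a linear map (Bauwens and Laurent, 2005; Villani and Larsson, 2006; Ferreira and Steel, 2007; Baillien et al., 2023); see Ley (2015) for a review. Their linear combinations generally leave the two-piece family, as computed by Pinheiro (2012) in the Gaussian case. To our knowledge, it has not been determined whether a better construction is possible.

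### 1·1. *Our contribution*

We first show that a two-piece family with finite fourth moment and non-constant kurtosis has only one candidate extension closed under projections (Section 2). This candidate always exists when $d\le3$.

The expectile case is then solved with no assumption on the joint distribution, and with closure required only for an open set of portfolios (Section 3). The result provides an explicit projection-closed model in dimensions two and three. From dimension four on, it rules out every non-Gaussian model with a density.

Section 4 gives an exact existence criterion for the candidate, without moment assumptions. In the symmetric case, the corresponding results are due to Schoenberg (1938) and Eaton (1981), and the distributions available in all dimensions are the Gaussian scale mixtures. Under any fixed asymmetry, only the Laplace scale mixtures remain.

Section 5 computes the exact transition between quantiles and expectiles along the scale of $L^p$-quantiles. The proofs are gathered in the Appendix.

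### 1·2. *Notations*

We write $e_1$ for the first basis vector of $\mathbb R^d$, $x=(x_1,x_{-1})$, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\mathcal S^{d-1}$ for the unit sphere. The standard Gaussian density is $\phi$, and $\operatorname{sinc}z=\sin(z)/z$. For $k>0$ and a measure $M$ on $J=(v_0,\infty)$, let
$$I^kM(v)=\frac1{\Gamma(k)}\int_{(v,\infty)}(s-v)^{k-1}M(ds),\qquad v\in J,$$
a function $f$ being identified with $f(s)ds$. One has $I^kI^l=I^{k+l}$ whenever the integrals converge absolutely. For smooth $f$, put $D^kf=I^{n-k}\{(-1)^nf^{(n)}\}$ with $n=\lfloor k\rfloor+1$.

For $k>1$, a finite function $f$ is *$k$-monotone* on $J$ if $f=I^kM$ for a non-negative measure $M$ (Williamson, 1956). With this convention $f$ vanishes at infinity. The 2-monotone functions, for instance, are the convex functions vanishing at infinity. A function is $k$-monotone for arbitrarily large $k$ if and only if it is completely monotone and vanishes at infinity, and it is then $k$-monotone for all $k$.

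## 2. MULTIVARIATE TWO-PIECE DISTRIBUTION

A *generator* is a non-increasing, right-continuous probability density $g$ on $(0,\infty)$. We write $g(0)$ for $g(0+)$. For $m\in\mathbb R$ and $|\epsilon|<\sigma$, the two-piece distribution $\mathrm{TP}_g(m,\sigma,\epsilon)$ has density
$$\frac1{2\sigma}g\Big(\frac{y-m}{\sigma+\epsilon}\Big)\quad(y>m),\qquad \frac1{2\sigma}g\Big(\frac{m-y}{\sigma-\epsilon}\Big)\quad(y<m).$$
By Khinchine's representation, $g(s)=E(S^{-1}\mathbb I\{S>s\})$, where $S>0$ has distribution $-s\,dg(s)$. Hence, with $U$ uniform on $[-1,1]$ and independent of $S$,
$$m+S(\sigma U+\epsilon)\sim\mathrm{TP}_g(m,\sigma,\epsilon).\tag{1}$$

The main examples are $g_p(s)\propto\exp(-s^p/p)$, $p>0$. For $p\ge1$, the location $m$ is then the $L^p$-quantile (Chen, 1996) of level
$$\tau=\frac{(\sigma-\epsilon)^p}{(\sigma-\epsilon)^p+(\sigma+\epsilon)^p}.\tag{2}$$
It is a quantile for $p=1$ and an expectile for $p=2$. The distributions $\mathrm{TP}_{g_2}$ are called asymmetric Gaussian, the case $\epsilon=0$ included. For them, $S$ has the chi distribution with three degrees of freedom.

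**Definition 1.** *Let $\mu,\gamma\in\mathbb R^d$ and let $\Sigma$ be positive definite, with asymmetry $\delta=\|\gamma\|_{\Sigma^{-1}}<1$. A vector $X$ has the multivariate two-piece distribution $\mathrm{MTP}(g;\mu,\Sigma,\gamma)$ if, for every $w\neq0$,*
$$\langle w,X\rangle\sim\mathrm{TP}_g\big(\langle w,\mu\rangle,\ (w^\top\Sigma w)^{1/2},\ \langle w,\gamma\rangle\big).\tag{3}$$

By the Cramér–Wold theorem, there is at most one such distribution. If $B$ has full row rank, then $BX+c\sim\mathrm{MTP}(g;B\mu+c,B\Sigma B^\top,B\gamma)$. Existence therefore depends only on $(g,d,\delta)$. We write $\mathrm{MTP}_d(g,\delta)$ for the standardized case $\mu=0$, $\Sigma=I_d$, $\gamma=\delta e_1$. By (1), it exists if and only if
$$\Phi(t)=E\{e^{i\delta St_1}\operatorname{sinc}(S\|t\|)\},\qquad t\in\mathbb R^d,\tag{4}$$
is a characteristic function. The *maximal asymmetry* $\delta_d(g)$ is the supremum of the $\delta\in[0,1)$ for which this holds, with $\sup\emptyset=0$.

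Let $V$ be uniform on $\mathcal S^2$ and independent of $S$. By Archimedes' theorem, the projection of $V$ on any unit vector is uniform on $[-1,1]$. If $d\le3$ and $\Sigma=AA^\top$ with $A$ of size $d\times3$, it follows that
$$\mu+S(AV+\gamma)\sim\mathrm{MTP}(g;\mu,\Sigma,\gamma).\tag{5}$$
Thus $\delta_d(g)=1$ for $d\le3$.

The form of the parameters in (3) is forced under the following condition.

**(K)** The generator has a finite fourth moment, and the kurtosis of $\mathrm{TP}_g(0,1,\epsilon)$ is not constant in $\epsilon$.

**Proposition 1 (Form of the parameters).**

*(i) Assume (K). Suppose that $\langle w,X\rangle$ has some $\mathrm{TP}_g$ distribution for each $w$ in a non-empty open set $O\subset\mathbb R^d$. Then (3) holds on $O$ for some vectors $\mu,\gamma$ and some symmetric matrix $\Sigma$. If $O=\mathbb R^d\setminus\{0\}$, then $X$ has an MTP distribution.*

*(ii) Condition (K) holds whenever $\mathrm{TP}_g(0,1,0)$ has a finite kurtosis of at least three.*

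Part (ii) covers all Gaussian scale mixtures with a finite fourth moment. These include the generators $g_p$ with $p\le2$, the logistic generator, and Student generators with more than four degrees of freedom.

## 3. THE EXPECTILE CASE & THE CRITICAL DIMENSION

The next result applies, for example, when only long-only portfolios are assumed to be asymmetric Gaussian. The three parameters may depend on the weights in an arbitrary way.

**Theorem 1 (Characterization).** *Let $X$ be a random vector in $\mathbb R^d$ such that $\langle w,X\rangle$ is asymmetric Gaussian for each $w$ in a non-empty open set. Then either $X$ is Gaussian, possibly degenerate, or*
$$X\overset{d}{=}\mu+AN+\gamma\|N\|,\qquad N\sim\mathcal N(0,I_3),\tag{6}$$
*for some $\mu,\gamma\in\mathbb R^d$ and some $d\times3$ matrix $A$. Conversely, under (6), $\langle w,X\rangle\sim\mathrm{TP}_{g_2}(\langle w,\mu\rangle,\|A^\top w\|,\langle w,\gamma\rangle)$ whenever $|\langle w,\gamma\rangle|<\|A^\top w\|$.*

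**Corollary 1 (Critical dimension).** *A non-Gaussian vector satisfying the assumption of Theorem 1 can have a density only if $d\le3$. The non-Gaussian vectors with $\langle w,X\rangle$ asymmetric Gaussian for all $w\ne0$ are exactly those with $d\le3$ and distribution $\mathrm{MTP}(g_2;\mu,\Sigma,\gamma)$, $\gamma\neq0$.*

The resulting model has as many parameters as the MED, and (6) simulates it without rejection. Its mean is $\mu+(8/\pi)^{1/2}\gamma$ and its covariance is $\Sigma+(3-8/\pi)\gamma\gamma^\top$. For every portfolio $w$, the number $\langle w,\mu\rangle$ is both the mode and an expectile, whose level is given by (2) and (3). To write the density, put
$$b(x)=\frac{\delta x_1}{1-\delta^2},\qquad r(x)=\Big\{b(x)^2+\frac{\|x\|^2}{1-\delta^2}\Big\}^{1/2}.\tag{7}$$
The bijection $y\mapsto x=y+\delta\|y\|e_1$ satisfies $\|y\|=r-b$ and has Jacobian $(1-\delta^2)r/(r-b)$. So $\mathrm{MTP}_3(g_2,\delta)$ has density
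$$\frac{r-b}{(2\pi)^{3/2}(1-\delta^2)\,r}\exp\{-(r-b)^2/2\}.$$

The main obstruction in dimension four is the jump of the second derivative of a two-piece density at its mode. It applies well beyond the Gaussian generator.

**Proposition 2 (No jump of curvature).** *Let $d\ge4$. Suppose that for each $w\in\mathcal S^{d-1}$ the variable $\langle w,X\rangle$ has a density $f_w$, that $|f_w(y)-f_w(0)|\le Cy^2$ on $[0,1]$ with $C$ independent of $w$, and that*
$$c(w)=\lim_{y\downarrow0}\{f_w(0)-f_w(y)\}/y^2$$
*exists. Then $c(w)=c(-w)$ for almost every $w$, and $c$ has a positive average.*

*In particular, if $g(s)=g(0)-c_0s^2+o(s^2)$ as $s\downarrow0$, with $g(0)<\infty$ and $c_0\ge0$, then $\delta_d(g)=0$ for all $d\ge4$.*

Consider the two-piece logistic family, or a two-piece Student family with a fixed number of degrees of freedom larger than four. By Propositions 1 and 2, a vector of dimension at least four with all its projections in such a family is elliptically symmetric.

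## 4. EXISTENCE & MAXIMAL ASYMMETRY

Function (4) can be written as
$$\Phi(t)=\int_0^\infty e^{i\delta st_1}\,\frac{\sin(s\|t\|)}{\|t\|}\,\{-dg(s)\}.$$
The ratio in the integrand is the Fourier transform of the fundamental solution of the wave equation, which is a positive measure only for $d\le3$. In higher dimensions, positivity has to come from the averaging over $s$. The next theorem says exactly when it does.

**Theorem 2 (Existence and density).** *Let $g$ be a generator, $d\ge4$, $k=(d-1)/2$ and $0<\delta<1$. Then $\mathrm{MTP}_d(g,\delta)$ exists if and only if, for every $b\in\mathbb R$,*
$$G_b(v)=g(\sqrt v-b)\quad\text{is $k$-monotone on }(b^2/\delta^2,\infty).\tag{8}$$
*If moreover $G_b=I^kF(b,\cdot)$ with $F$ non-negative and continuous on $\{v>b^2/\delta^2\}$, then, in the notation (7), its density is*
$$f(x)=\frac{F\{b(x),r(x)^2\}}{2\pi^k(1-\delta^2)^k}.\tag{9}$$

The condition at $b=0$ is the classical one for the margins of a spherical distribution (Eaton, 1981). Asymmetry imposes it on the translates of the generator as well, with the following consequences.

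**Theorem 3 (All asymmetries, all dimensions).** *Let $g$ be a generator.*

*(i) For $d\ge4$, one has $\delta_d(g)=1$ if and only if $g$ is $(d-1)/2$-monotone on $(0,\infty)$.*

*(ii) If $g$ is completely monotone, then all MTP distributions with generator $g$ exist, and they are scale mixtures of multivariate asymmetric Laplace distributions. Otherwise, $\delta_d(g)\to0$ as $d\to\infty$.*

In dimension five, for instance, every asymmetry is attainable if and only if $g$ is convex. Multiple monotonicity plays a comparable role for Archimedean copulas (McNeil and Nešlehová, 2009).

**Corollary 2 (Infinite sequences).** *Assume (K). There is a sequence $X_1,X_2,\ldots$ whose non-trivial finite linear combinations all have $\mathrm{TP}_g$ distributions, not all symmetric, if and only if $g$ is completely monotone.*

Theorems 2 and 3 do not need (K). When (K) fails, however, we do not exclude projection-closed distributions whose parameters are not of the form (3).

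## 5. APPLICATION TO $L^p$-QUANTILES

For $p\le1$, the generator $g_p$ is completely monotone, so $\delta_d(g_p)=1$. For $p\ge2$ and $d\ge4$, Proposition 2 gives $\delta_d(g_p)=0$. The remaining range lies between quantiles and expectiles.

**Theorem 4 (Exact threshold).** *Let $1<p<2$ and $d\ge4$. The function*
$$H_{d,p}(z)=\sum_{j=0}^\infty\Gamma\Big(\frac{j+1-p}2\Big)\Gamma\Big(\frac{j+d-1-p}2\Big)\frac{(2z)^j}{j!}$$
*has a unique zero $\delta_{d,p}$ in $(0,1)$, and the following hold.*

*(i) For $0<\delta<1$, $\mathrm{MTP}_d(g_p,\delta)$ exists if and only if $\delta\le\delta_{d,p}$.*

*(ii) Any bounded generator such that $\{g(0)-g(s)\}/s^p$ has a finite positive limit as $s\downarrow0$ satisfies $\delta_d(g)\le\delta_{d,p}$.*

*(iii) One has $\delta_{5,p}=2-p$. As $d\to\infty$, $\sqrt d\,\delta_{d,p}$ tends to the unique positive zero $\beta_p$ of $\sum_{j\ge0}\Gamma\{(j+1-p)/2\}(\sqrt2\beta)^j/j!$.*

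By Proposition 1, for $1<p<2$ this threshold constrains every vector whose projections all belong to the family $\mathrm{TP}_{g_p}$. The levels (2) of its portfolios lie within $O(d^{-1/2})$ of $1/2$. With five assets and $p=3/2$, no level exceeds $3^{3/2}/(1+3^{3/2})\approx0.84$. Table 1 collects the results.

Table 1. *Maximal asymmetry $\delta_d(g)$*

| Generator | $d\le3$ | $d=4$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|
| $g_p$, $p\le1$ (quantiles for $p=1$) | 1 | 1 | 1 | 1 |
| $g_p$, $1<p<2$ | 1 | $\delta_{4,p}$ | $2-p$ | $\sim\beta_p/\sqrt d$ |
| $g_p$, $p\ge2$ (expectiles for $p=2$) | 1 | 0 | 0 | 0 |
| Student, logistic | 1 | 0 | 0 | 0 |

## A. APPENDIX: PROOFS

### A·1. *Proof of main results*

#### Proof of results from Section 2

*Proof of Proposition 1.* In both parts, $ES^4<\infty$. Also, $S$ is not constant, since otherwise every $\mathrm{TP}_g$ distribution would be uniform, with kurtosis $9/5$. Put $\xi=S/(ES^2)^{1/2}$ and $\zeta=(S-ES)/\mathrm{sd}(S)$.

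Let $q_2,q_3,q_4$ be the central moments of $\mathrm{TP}_g(m,\sigma,\epsilon)$, and let $\eta=\epsilon\,\mathrm{sd}(S)$. By (1), $q_2=\sigma^2E(S^2)/3+\eta^2$, and the centered variable is $\{3(q_2-\eta^2)\}^{1/2}\xi U+\eta\zeta$. Expanding its powers gives
$$q_3=a_1\eta^3+a_2q_2\eta,\qquad q_4-\kappa q_2^2=a_3\eta^4+a_4q_2\eta^2,\tag{A1}$$
where $\kappa=\frac95E\xi^4$ is the kurtosis of the symmetric member and
$$a_2=3E(\xi^2\zeta),\quad a_1=E\zeta^3-a_2,\quad a_3=\kappa-6E(\xi^2\zeta^2)+E\zeta^4,\quad a_4=6E(\xi^2\zeta^2)-2\kappa.$$
Condition (K) means $(a_3,a_4)\ne(0,0)$. Using $E\{S^2(S-ES)\}=E\{(S-ES)^2(S+ES)\}$, we also get
$$\mathrm{sd}(S)\,(a_1\eta^2+a_2q_2)=E\big[(S-ES)^2\{(\sigma^2+\epsilon^2)S+(\sigma^2-\epsilon^2)ES\}\big]>0.\tag{A2}$$
In particular, $a_2>0$.

(i) Since $O$ contains a basis, $E\|X\|^4<\infty$. The central moments $q_j(w)$ of $\langle w,X\rangle$ are thus homogeneous polynomials of degree $j$. If $q_2$ has rank one, then $X$ is an affine function of one two-piece variable and (3) is immediate. Otherwise, $q_2$ is positive semi-definite of rank at least two, hence irreducible in $\mathbb R[w]$.

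Choose parameters for each $w\in O$, which defines $\eta(w)$. Say that a property holds *generically* if it holds on $O$ outside the zero set of a non-zero polynomial. We show that $\eta$ is generically equal to a linear form. If $q_3\equiv0$, then $\eta=0$ on $O$ by (A1) and (A2). Assume then that $q_3\not\equiv0$.

With $t=\eta^2/q_2$, the rational functions $P=q_3^2/q_2^3$ and $Q=q_4/q_2^2-\kappa$ satisfy, on $O$,
$$P=t(a_1t+a_2)^2,\qquad Q=a_3t^2+a_4t.$$
If $a_1=0$ or $a_3=0$, one of these equations expresses $t$ as a rational function of $w$. Otherwise, substituting $t^2=(Q-a_4t)/a_3$ repeatedly gives
$$P=(a_1^2Q/a_3+c_1)\,t+c_2Q$$
for some constants $c_1,c_2$. If the coefficient of $t$ vanished identically, then $Q$, and hence $P$, would be constant. This is impossible, because the irreducible $q_2$ has even multiplicity in $q_3^2$. In all cases $t$ is generically rational, and so is $\eta=q_3/\{q_2(a_1t+a_2)\}$.

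This rational function satisfies (A1) identically. If $a_3\neq0$, it is a root of a monic polynomial over the unique factorization domain $\mathbb R[w]$, so it is a polynomial. If $a_3=0$, then $q_2\eta^2$ is a polynomial. The square of the reduced denominator of $\eta$ then divides $q_2$, and $\eta$ is again a polynomial. The second identity in (A1) bounds its degree by one, and the first shows that its constant term is zero.

Hence $\epsilon(w)=\langle w,\gamma\rangle$ generically, for some $\gamma$. The mean and variance then give (3) generically, with
$$\mu=EX-E(S)\gamma,\qquad \Sigma=3\{\mathrm{cov}(X)-\mathrm{var}(S)\gamma\gamma^\top\}/ES^2.$$
By continuity, representation (1) holds with these parameters for all $w\in O$, and $w^\top\Sigma w\ge\langle w,\gamma\rangle^2$. Equality would give a point mass, or a density that is monotone on its support. Neither is a $\mathrm{TP}_g$ distribution, as $g$ is not uniform. This proves (3) on $O$. If $O=\mathbb R^d\setminus\{0\}$, then $\Sigma-\gamma\gamma^\top$ is positive definite, as Definition 1 requires.

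(ii) Suppose that $a_3=a_4=0$, that is, $\kappa=3E(\xi^2\zeta^2)=E\zeta^4$. Write $\xi=c+s\zeta$, with $c,s>0$ and $c^2+s^2=1$. The second moment of $\xi^2-s^2\zeta^2=c^2+2cs\zeta$ gives
$$\kappa\,(5/9-2s^2/3+s^4)=c^2(1+3s^2),\quad\text{so that}\quad\kappa=3\,\frac{4-(3s^2-1)^2}{4+(3s^2-1)^2}.$$
If $\kappa\ge3$, then $\kappa=3$ and $s^2=1/3$. Now $E(\xi^2\zeta^2)=1$ yields $csE\zeta^3=-1/3$, whence $E(\xi)E(\xi\zeta^2)=1/3=\{E(\xi\zeta)\}^2$. Since $\xi>0$, equality in the Cauchy–Schwarz inequality forces $\zeta$ to be constant, a contradiction. □

#### Proof of results from Section 3

*Proof of Proposition 2.* Let $L_w(t)=P(0<\langle w,X\rangle\le t)=f_w(0)t-c(w)t^3/3+o(t^3)$. As $t\downarrow0$,
$$\frac{2L_w(t)-L_w(2t)}{t^3}\to2c(w),\qquad\frac{L_w(3t)-3L_w(2t)+3L_w(t)}{t^3}\to-2c(w),\tag{A3}$$
and both ratios are bounded uniformly in $w$ and $t\le1/3$. Note that $P(X=0)=0$.

Let $Y$ be a spherical harmonic of degree $n$. The Funk–Hecke formula (Groemer, 1996) gives
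$$\int_{\mathcal S^{d-1}}L_w(t)Y(w)\,dw=E\{Y(X/\|X\|)\,h_n(t/\|X\|)\},\qquad h_n(z)=\omega\int_0^{z\wedge1}P_n(s)(1-s^2)^{(d-3)/2}ds,\tag{A4}$$
where $\omega>0$ and $P_n$ is the Gegenbauer polynomial with $P_n(1)=1$. It has the parity of $n$.

Take $Y=1$. The function $\{2h_0(z)-h_0(2z)\}/z^3$ is non-negative by concavity, is bounded, and tends to $\omega(d-3)>0$ as $z\downarrow0$. By (A3), (A4) and Fatou's lemma, $E\|X\|^{-3}<\infty$. Dominated convergence then gives
$$2\int c(w)\,dw=\omega(d-3)E\|X\|^{-3}>0.$$

For odd $n$, one has $h_n(z)=az^2+O(z^4)$ near zero, for some constant $a$. Thus $\{h_n(3z)-3h_n(2z)+3h_n(z)\}/z^3$ is bounded and tends to zero as $z\downarrow0$. Since $E\|X\|^{-3}<\infty$, dominated convergence gives $\int c(w)Y(w)\,dw=0$. Being orthogonal to all odd harmonics, $c$ is even almost everywhere.

For the last claim, $\mathrm{MTP}_d(g,\delta)$ would satisfy the assumptions with $c(w)=c_0/\{2(1+\delta w_1)^2\}$. The two conclusions force $c_0>0$ and $\delta=0$. □

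*Proof of Theorem 1.* The converse follows from $N=SV$ and (1), as for (5).

For the direct part, Proposition 1 applies to $g_2$. Write $\sigma_w^2=w^\top\Sigma w$. For $w$ in the given open set $O$,
$$Ee^{\langle w,X\rangle}=e^{\langle w,\mu\rangle}E\Big\{e^{S\langle w,\gamma\rangle}\frac{\sinh(S\sigma_w)}{S\sigma_w}\Big\}.\tag{A5}$$
Since $O$ contains a basis, $X$ has all exponential moments. Both sides of (A5) are therefore entire in $w$, and (A5) holds on $\mathbb C^d$. If $\gamma=0$, the right-hand side is $\exp(\langle w,\mu\rangle+\sigma_w^2/2)$ and $X$ is Gaussian.

Let $\gamma\ne0$. It suffices to show that $\Sigma$ is positive semi-definite of rank at most three. Indeed, $\Sigma=AA^\top$ then holds for a $d\times3$ matrix $A$, and (A5) is the moment generating function of (6).

*Step 1: $\Sigma$ is positive semi-definite.* Consider the convex cone generated by a small ball in $O$. On this cone, (3) gives
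$$\lambda^{-2}\log Ee^{\lambda\langle w,X\rangle}\to(\sigma_w+\langle w,\gamma\rangle)^2/2,\qquad\lambda\to\infty.$$
The limit is convex in $w$. The positive function $\sigma_w+\langle w,\gamma\rangle$ is thus homogeneous of degree one with convex sublevel sets, so it is convex. Its Hessian $(\Sigma-\Sigma ww^\top\Sigma/\sigma_w^2)/\sigma_w$ is positive semi-definite, and so is $\Sigma$.

*Step 2: reduction to dimension four.* Suppose that $\Sigma$ has rank at least four. Choose $w$ with $\sigma_w>0$ and $\langle w,\gamma\rangle\ne0$, and a four-dimensional subspace containing $w$ on which $\Sigma$ is positive definite. This subspace has a $\Sigma$-orthonormal basis $v_1,\dots,v_4$ with $\delta:=\langle v_1,\gamma\rangle>0$ and $\langle v_j,\gamma\rangle=0$ for $j>1$. By (A5), $Z=(\langle v_j,X-\mu\rangle)_{j\le4}$ has characteristic function (4), where now $\delta$ may exceed one. Proposition 2 excludes $\delta<1$.

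*Step 3: the case $\delta\ge1$.* Write the argument of $\Phi$ as $(t,y)\in\mathbb R\times\mathbb R^3$, and let $R=(t^2+\|y\|^2)^{1/2}$. Since $E\operatorname{sinc}(aS)=e^{-a^2/2}$,
$$\operatorname{Re}\Phi(t,y)=\frac1{2R}\sum_\pm(R\pm\delta t)\,e^{-(R\pm\delta t)^2/2}.$$
This is integrable in $y$. Polar coordinates and an integration by parts give
$$\chi(t):=(2\pi)^{-3/2}\int_{\mathbb R^3}\operatorname{Re}\Phi(t,y)\,dy=\sum_\pm\int_0^\infty\phi\big(\sqrt{t^2+r^2}\pm\delta t\big)\,dr.$$
For $\lambda>0$, the quantity
$$\int\operatorname{Re}\Phi(t,y)e^{-\lambda\|y\|^2/2}dy=(2\pi/\lambda)^{3/2}E\{\cos(tZ_1)e^{-\|Z_{-1}\|^2/(2\lambda)}\}$$
is largest at $t=0$. Letting $\lambda\downarrow0$ shows that $\chi(t)\le\chi(0)=1$. On the other hand, for $t>0$, the substitution $z=\sqrt{t^2+r^2}-\delta t$ gives
$$\chi(t)\ge\int_{(1-\delta)t}^\infty\phi(z)\Big\{1-\frac{t^2}{(z+\delta t)^2}\Big\}^{-1/2}dz.$$
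By Fatou's lemma, the lower limit as $t\to\infty$ is at least $(1-\delta^{-2})^{-1/2}>1$ if $\delta>1$, and is infinite if $\delta=1$. This contradiction completes the proof. □

*Proof of Corollary 1.* The vector (6) lies in a Lipschitz image of $\mathbb R^3$, which is Lebesgue-null when $d\ge4$. In that case there is also a $w\ne0$ with $A^\top w=0$. Then $\langle w,X\rangle$ is bounded on one side and is not asymmetric Gaussian. The description for $d\le3$ follows from Proposition 1 and (5). □

#### Proof of results from Section 4

*Proof of Theorem 2.* Let $n=\lfloor k\rfloor+1$. The functions in (7) satisfy
$$s^2-\|x-\delta se_1\|^2=(1-\delta^2)\{(s+b)^2-r^2\},\qquad r^2=\frac{b^2}{\delta^2}+\frac{\|x_{-1}\|^2}{1-\delta^2}.\tag{A6}$$
In particular, $x\mapsto(b,r^2)$ maps $\mathbb R^d$ onto $\mathcal R=\{(b,v):v\ge b^2/\delta^2\}$.

*Step 1: $S$ has a smooth density with compact support in $(0,\infty)$.* We use the analytic continuation method of Riesz (1949). For $\alpha>0$, let
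$$f_\alpha(x)=\frac1{\Gamma(\alpha+1)}\int_0^\infty(s^2-\|x-\delta se_1\|^2)_+^\alpha\{-g'(s)\}\,ds.$$
The Fourier transform of $(1-\|x\|^2)_+^\alpha$ (Stein and Weiss, 1971, Chapter IV) gives, for $t\ne0$,
$$\int e^{i\langle t,x\rangle}f_\alpha(x)\,dx=\pi^{d/2}\int_0^\infty e^{i\delta st_1}\Big(\frac{2s}{\|t\|}\Big)^{\alpha+d/2}J_{\alpha+d/2}(s\|t\|)\{-g'(s)\}\,ds,\tag{A7}$$
where $J_\nu$ is the Bessel function. By (A6), the integral defining $f_\alpha$ runs over $s>r-b$. Substituting $v=(s+b)^2$ and integrating by parts $n-1$ times,
$$f_\alpha(x)=\frac{(1-\delta^2)^\alpha}{\Gamma(\alpha+n)}\int_{r^2}^\infty(v-r^2)^{\alpha+n-1}(-1)^nG_b^{(n)}(v)\,dv.$$

On $\mathcal R$ we have $(1-\delta)\sqrt v\le\sqrt v-b\le2\sqrt v$. Hence $G_b^{(n)}(v)$ is bounded and continuous there, and vanishes unless $v$ lies in a fixed compact subset of $(0,\infty)$. The last display therefore extends $f_\alpha$ holomorphically to $\operatorname{Re}\alpha>-n$. The extensions are continuous in $x$, have a common compact support, and are bounded locally uniformly in $\alpha$. So (A7) holds at $\alpha=-k$.

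Since $J_{1/2}(z)=\{2/(\pi z)\}^{1/2}\sin z$, the right-hand side of (A7) is then $2\pi^k\Phi(t)$. Thus $\Phi$ is the Fourier transform of the function (9), with $F(b,\cdot)=D^kG_b$. This $F$ may change sign. It is bounded, continuous and compactly supported on $\mathcal R$, and $I^kF(b,\cdot)=G_b$.

*Step 2: $S=S'T$, with $S'>0$ arbitrary and $T$ independent of $S'$ and as in Step 1.* Let $F_T$ be the function attached to $T$ in Step 1, and put
$$F(b,v)=E\{S'^{-d}F_T(b/S',v/S'^2)\}.$$
The integrand is bounded by $CS'^{-d}\mathbb I\{v\le CS'^2\}$, so $F$ is continuous on $\mathcal R\cap\{v>0\}$. By Fubini's theorem, (9) is integrable with Fourier transform $\Phi$. Since $2k-d=-1$, Fubini's theorem also gives $I^kF(b,\cdot)=G_b$, with absolute convergence.

Consequently, $\Phi$ is a characteristic function if and only if $F\ge0$. By the uniqueness in Lemma A1(i), this is equivalent to (8).

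*Step 3: general $S$.* Let $T_j$, $j\ge2$, be independent of everything else, with a smooth density compactly supported in $(1-1/j,1)$. Step 2 applies to $ST_j$. The associated functions are $\Phi_j(t)=E\Phi(T_jt)$ and
$$G_{j,b}(v)=E\{T_j^{-1}G_{b/T_j}(v/T_j^2)\}.\tag{A8}$$
They converge pointwise to $\Phi$ and, by right-continuity of $g$, to $G_b$.

If $\Phi$ is a characteristic function, so is $\Phi_j$. Then $G_{j,b}$ satisfies (8), and so does $G_b$ by Lemma A1(ii).

Conversely, assume (8). Taking $b=0$ shows that $g$ is continuous. Each function averaged in (A8) is $k$-monotone on $(b^2/\delta^2,\infty)$. So is $G_{j,b}$, by Riemann sums and Lemma A1(ii). Each $\Phi_j$ is thus a characteristic function, and so is the continuous limit $\Phi$.

Finally, suppose that $F$ is as in the statement, and let $Z\sim\mathrm{MTP}_d(g,\delta)$. By (A8), uniqueness and Step 2, $T_jZ$ has the density (9) built from $E\{T_j^{-d}F(b/T_j,v/T_j^2)\}$. These densities converge to $f$ locally uniformly off the first axis. That axis has probability zero because $Z_2$ has a density. Hence $Z$ has density $f$. □

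*Proof of Theorem 3.* By (8), existence at $\delta$ implies existence at smaller positive values. By marginalization, $\delta_d(g)$ is non-increasing in $d$.

(i) If $\delta_d(g)=1$, then $g$ is continuous. By (8) and uniqueness of the representing measures, $G_b$ is $k$-monotone on $(b^2,\infty)$ for every $b>0$. The functions
$$s\mapsto G_b(b^2+2bs)=g\big(\sqrt{b^2+2bs}-b\big)\tag{A9}$$
are then $k$-monotone on $(0,\infty)$, and they tend to $g$ as $b\to\infty$. Lemma A1(ii) shows that $g$ is $k$-monotone.

Conversely, if $g=I^kM$, then $G_b(v)=\Gamma(k)^{-1}\int(a+b-\sqrt v)_+^{k-1}M(da)$. By scaling and Tonelli's theorem, it suffices to prove that $(1-\sqrt v)_+^{k-1}$ is $k$-monotone on $(0,\infty)$. The function $(1+\sqrt v)^{1-k}$ is completely monotone, and analytic on $|1-v|<1$. Its Taylor coefficients $c_j$ in powers of $1-v$ are therefore non-negative, and
$$(1-\sqrt v)_+^{k-1}=(1-v)_+^{k-1}(1+\sqrt v)^{1-k}=\sum_{j\ge0}c_j(1-v)_+^{k-1+j}.$$
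The first term is $k$-monotone by definition, and the others are by the beta integral.

(ii) If $g$ is completely monotone, Bernstein's theorem gives $g(s)=E(T^{-1}e^{-s/T})$ for some $T>0$. Let $W$ be standard exponential and $Y\sim\mathcal N(0,\Sigma-\gamma\gamma^\top)$, with $T,W,Y$ independent. The asymmetric Laplace vector $2W\gamma+\sqrt{2W}\,Y$ has projections with characteristic functions
$$\{1-2i\epsilon t+(\sigma^2-\epsilon^2)t^2\}^{-1},\qquad\sigma=\|w\|_\Sigma,\quad\epsilon=\langle w,\gamma\rangle.$$
These are the characteristic functions of $\mathrm{TP}_{g_1}(0,\sigma,\epsilon)$. Hence $\mu+T(2W\gamma+\sqrt{2W}\,Y)\sim\mathrm{MTP}(g;\mu,\Sigma,\gamma)$.

Suppose now that $\delta_d(g)$ does not tend to zero. For some $\delta>0$, (8) then holds in all dimensions, so each $G_b$ is completely monotone on $(b^2/\delta^2,\infty)$. The case $b=0$ shows that $g$ is real-analytic on $(0,\infty)$.

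For $b>0$, the function $G_b$ is thus analytic on $(b^2,\infty)$ and equal, on $(b^2/\delta^2,\infty)$, to the Laplace transform of a non-negative measure. The abscissa of convergence of such a transform, when finite, is a singular point (Widder, 1941, Chapter II, Theorem 5b). It cannot therefore exceed $b^2$, and $G_b$ is completely monotone on $(b^2,\infty)$. By (A9), $g$ is $k$-monotone for every $k$, hence completely monotone. □

*Proof of Corollary 2.* If $g$ is completely monotone, apply Kolmogorov's extension theorem to the consistent family $\mathrm{MTP}_d(g,1/2)$, $d\ge1$. Otherwise, consider a sequence whose combinations are all two-piece, and fix one combination. By Proposition 1, for every large $d$ it has a representation (1) with $|\epsilon|/\sigma\le\delta_d(g)$. Since $\delta_d(g)\to0$, its standardized third moment is zero. By (A1) and (A2), it is symmetric. □

#### Proof of results from Section 5

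*Proof of Theorem 4.* Let $k=(d-1)/2$, $n=\lfloor k\rfloor+1$ and $H=H_{d,p}$. The series $H$ has radius of convergence one. Its constant coefficient is negative and all the others are positive, so $H$ is strictly increasing on $[0,1)$.

Put $\psi_b(v)=(\sqrt v-b)^p/p$ for $v>b^2$. The binomial series reads
$$\psi_b(v)=\frac1{p\,\Gamma(-p)}\sum_{j\ge0}\frac{\Gamma(j-p)}{j!}\,b^jv^{(p-j)/2}.$$
For $a<k$, the beta integral gives $D^kv^a=\Gamma(k-a)v^{a-k}/\Gamma(-a)$. We may apply this termwise by absolute convergence. With the duplication formula for $\Gamma(j-p)$, it yields
$$D^k\psi_b(v)=\frac{2^{-p-1}}{p\sqrt\pi\,\Gamma(-p)}\,v^{p/2-k}H(b/\sqrt v).\tag{A10}$$
The constant is positive because $1<p<2$.

*Step 1: existence implies $H(\delta)\le0$.* Let $g$ be as in (ii), which includes $g_p$, and suppose that $\mathrm{MTP}_d(g,\delta)$ exists with $\delta>0$. Fix $b>0$ and $J=(b^2/\delta^2,\infty)$. For $\lambda>0$, the function $g\{\lambda(\sqrt v-b)\}=G_{\lambda b}(\lambda^2v)$ is $k$-monotone on $J$. By Lemma A1(i), for every non-negative $\varphi\in C_c^\infty(J)$,
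$$\int_J\lambda^{-p}\big[g\{\lambda(\sqrt v-b)\}-g(0)\big]\varphi^{[k]}(v)\,dv\ge0.$$
Here $|g(s)-g(0)|\le Cs^p$ for all $s>0$, and $\varphi^{[k]}(v)=O(v^{-k-1})$ with $k>p/2$. Dominated convergence as $\lambda\downarrow0$ gives $\int\psi_b\varphi^{[k]}\le0$.

Integrate by parts $n$ times, the boundary terms at infinity being $O(v^{p/2-k})$, and apply Fubini's theorem. This gives $\int\psi_b\varphi^{[k]}=\int\varphi\,D^k\psi_b$. Hence $D^k\psi_b\le0$ on $J$, and $H(\delta)\le0$ by (A10).

*Step 2: $H(\delta)\le0$ implies existence for $g_p$.* We must show that $e^{-\psi_b}$ is $k$-monotone on $J=(b^2/\delta^2,\infty)$. If $b\le0$, then
$$\psi_b'(v)=\tfrac12(1+|b|/\sqrt v)(\sqrt v+|b|)^{p-2}$$
is completely monotone, and hence so is $e^{-\psi_b}$.

If $b>0$, then $\ell=-D^k\psi_b$ is non-negative on $J$ by (A10). As $\psi_b^{(j)}(v)=O(v^{p/2-j})$ and $p<2$, we have
$$I^{k-1}\ell=I^{n-1}\{(-1)^{n-1}\psi_b^{(n)}\}=\psi_b'.$$
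For $R>0$, let $f_R=I^k(\ell\,\mathbb I_{(0,R)})$. This function is $k$-monotone, and $-f_R'$ increases to $\psi_b'$ as $R\to\infty$. For fixed $v_1\in J$, it follows that
$$f_R(v_1)-f_R(v)\to\psi_b(v)-\psi_b(v_1).$$
Since $f_R\ge0$ and $\psi_b$ is unbounded, $f_R(v_1)\to\infty$. By Lemma A1(ii) and (iii), $e^{f_R}-1=\sum_{j\ge1}f_R^j/j!$ is $k$-monotone. Finally,
$$e^{-f_R(v_1)}(e^{f_R}-1)\to e^{\psi_b(v_1)}e^{-\psi_b}$$
pointwise, and Lemma A1(ii) applies again.

*Step 3: the zero lies in $(0,1)$.* If $H\le0$ on $[0,1)$, then Step 2 and Theorem 3(i) give $g_p=I^kM$ on $(0,\infty)$, with $M\neq0$. By Fatou's lemma,
$$\liminf_{s\downarrow0}\frac{g_p(0)-g_p(s)}s\ge\frac1{\Gamma(k-1)}\int a^{k-2}M(da)>0,$$
which contradicts $p>1$. So $H$ has a unique zero in $(0,1)$, and (i) and (ii) follow from Steps 1 and 2.

*Step 4: part (iii).* For $d=5$,
$$D^2\psi_b=\psi_b''=\tfrac14v^{-3/2}(\sqrt v-b)^{p-2}\{b-(2-p)\sqrt v\},$$
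so $\delta_{5,p}=2-p$ by (A10). For fixed $\beta>0$, the series $H_{d,p}(\beta/\sqrt d)/\Gamma\{(d-1-p)/2\}$ converges termwise to the series in (iii). The inequality $\Gamma(x+a)/\Gamma(x)\le(x+a)^a$ bounds its $j$th term, for $d\ge d_0$, by
$$\Big|\Gamma\Big(\frac{j+1-p}2\Big)\Big|\frac{(\sqrt2\beta)^j}{j!}\Big(1+\frac j{d_0}\Big)^{j/2}.$$
The $j$th root of this bound tends to $\beta(e/d_0)^{1/2}$, so it is summable when $d_0>e\beta^2$. The sums therefore converge. Their limit increases strictly in $\beta$ from a negative value to infinity. Comparing signs on either side of $\beta_p$ gives $\sqrt d\,\delta_{d,p}\to\beta_p$. □

### A·2. *Auxiliary results*

The following properties are classical for integer orders (Williamson, 1956). We include a proof because even dimensions require half-integer orders.

**Lemma A1.** *Let $k>1$, $n=\lfloor k\rfloor+1$ and $J=(v_0,\infty)$.*

*(i) For $\varphi\in C_c^\infty(J)$, let*
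$$\varphi^{[k]}(v)=\frac{1}{\Gamma(n-k)}\frac{d^n}{dv^n}\int_{-\infty}^v(v-s)^{n-k-1}\varphi(s)\,ds.$$
*This function vanishes to the left of the support of $\varphi$, is $O(v^{-k-1})$ at infinity, and has integral zero. If $M$ is a signed measure with $I^k|M|<\infty$ on $J$, then $\int(I^kM)\varphi^{[k]}=\int\varphi\,dM$. In particular, $I^kM$ determines $M$.*

*(ii) A finite pointwise limit of $k$-monotone functions on $J$ is $k$-monotone if it vanishes at infinity.*

*(iii) A product of two $k$-monotone functions on $J$ is $k$-monotone.*

*Proof.* (i) To the right of the support of $\varphi$, the $j$th derivative of the inner integral is $O(v^{n-k-1-j})$. The cases $j=n$ and $j=n-1$ give the decay and the zero integral. The derivatives may also be moved onto $\varphi$, and the beta integral then gives
$$\frac1{\Gamma(k)}\int_{-\infty}^s(s-v)^{k-1}\varphi^{[k]}(v)\,dv=\varphi(s).$$
The identity follows by Fubini's theorem, since $\varphi^{[k]}$ is integrable and $I^k|M|$ is bounded on its support.

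(ii) Let $I^kM_j\to f$ and fix $v_1\in J$. The measures $(s-v_1)_+^{k-1}M_j(ds)/\Gamma(k)$ have bounded masses. A subsequence therefore converges weakly on the compact set $[v_1,\infty]$, say to $L$. For $v>v_1$, the kernel $\{(s-v)_+/(s-v_1)\}^{k-1}$ is continuous on this set, with value one at infinity, and its integral against $L$ equals $f(v)$. Letting $v\to\infty$ gives $L\{\infty\}=0$. Thus $f$ is $k$-monotone on $(v_1,\infty)$. By (i), the representing measures for different $v_1$ are consistent, which proves the claim on $J$.

(iii) By Tonelli's theorem, it suffices to represent $(a-v)_+^{k-1}(c-v)_+^{k-1}$ for $a\le c$. The case $a=c$ is a beta integral. For $a<c$, set $x=(a-v)/(c-a)$, and let $P(y)={}_2F_1(1-k,k;1;-y)$ be the hypergeometric function. Then
$$x^{k-1}(1+x)^{k-1}=x^{k-1}+\int_0^x(x-y)^{k-1}P'(y)\,dy,\qquad x>0.\tag{A11}$$
Indeed, after division by $x^{k-1}$, both sides extend analytically to $(-1,\infty)$ and have the same Taylor coefficients at zero. The hypergeometric equation gives
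$$y(1+y)P'(y)=k(k-1)\int_0^yP(z)\,dz,\qquad P(0)=1.$$
Hence $P$ stays positive on $[0,\infty)$ and $P'\ge0$. So (A11) is a representation by a non-negative measure. □
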